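# Attraction of piecewise Newton-type methods to critical solutions without a common null space

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton-type methods for a piecewise smooth equation are known to converge to a singular solution with ratio 1/2, from a cone of starting points, under three hypotheses. The directional derivative vanishes along the axis of the cone, the associated smooth selections are 2-regular along this axis, and their Jacobians have a common null space. We keep the first two hypotheses and determine what can replace the third. The iterates are governed by a switched system of oblique projections onto the different null spaces. If this system is exponentially stable, the piecewise Newton method and its sufficiently small perturbations converge with ratio 1/2. If a finite graph built from first derivatives is acyclic, so does the whole known class of perturbed methods. When the linearized pieces are distinct and full-dimensional, stability is necessary for our uniform residual estimate, and acyclicity is necessary for the result on the whole class. An example in three variables, with divergence from almost every starting point, shows that the third hypothesis cannot simply be deleted. It can be deleted if Newton steps are followed by Levenberg–Marquardt corrections, whose number per iteration is bounded after the first iteration. Applications to complementarity problems are given.

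**Keywords** Piecewise smooth equation · Critical solution · 2-regularity · Newton-type method · Switched system · Complementarity problem

**Mathematics Subject Classification** 49J52 · 65H10 · 65K15 · 90C33

## 1 Introduction

Griewank [7] showed that near a singular solution of a smooth equation, a second-order regularity property along a null direction of the Jacobian produces a starlike domain from which Newton's method converges with ratio 1/2. Izmailov, Kurennoy and Solodov [10] related this property to criticality of the solution. They also extended the result to a class of perturbed Newton methods that contains the Levenberg–Marquardt method and the LP-Newton method [1]. Later work addresses constraints [5], linesearch [6] and more general perturbations [11], and equations whose derivative is only strongly semismooth are treated in [4, 12]. These analyses deal with one differentiable mapping at a time.

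For piecewise smooth equations, the method may switch between smooth selections forever. To our knowledge, the strongest attraction result that allows for this is due to Fischer, Izmailov and Jelitte [3, Theorem 1]. It requires a direction along which the directional derivative vanishes, 2-regularity of the selections associated with this direction, and a common null space for their Jacobians. The last requirement makes switching harmless, so that the proof of [10] carries over. It is suggested in [3] that this requirement can be met by perturbing the direction. However, the perturbation can destroy the first requirement, and in Examples 1 and 2 below no direction satisfies all three.

This paper treats different null spaces, keeping the first two requirements and assuming only the smoothness used in [4, 12] for each selection. We associate with the solution and the direction a growth rate $\varrho$ of a switched system of projections, and a directed graph $\mathcal G$ on the selections. A common null space gives $\varrho=0$ and a graph without arcs. We prove the following.

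- If $\varrho<1$, the piecewise Newton method converges with ratio 1/2 from a cone of starting points. So do its small perturbations, including the Levenberg–Marquardt method with regularization exponent at least 2. If $\mathcal G$ is acyclic, this holds for all perturbations allowed in [3] (Theorem 1 and Corollary 1).
- Under the nondegeneracy condition (A4) below, neither hypothesis can be weakened in the corresponding statement (Theorem 2).
- A Newton method with Levenberg–Marquardt corrections converges with ratio 1/2 from a cone, with no hypothesis on the null spaces (Theorem 3).

The analysis is local and concerns full steps. We do not extend the results of [3] on linesearch or on constrained methods.

Section 2 introduces the switched system and proves Theorems 1 and 2. Section 3 deals with the corrected method. Section 4 applies the results to complementarity problems, including optimality conditions for bound-constrained problems.

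Norms are Euclidean, $\mathcal I$ is the identity matrix, and $e^i$ is the $i$th unit vector. The letter $c$ and the symbol $O(\cdot)$ stand for constants that may change from line to line. They may depend on the problem and on the parameters of the statement, but not on the point, the iteration number, or the length of a sequence.

## 2 Piecewise Newton-type methods

### 2.1 Problem setting and preliminaries

Let $\bar u$ be a solution of
$$\Phi(u)=0, \tag{1}$$
where $\Phi:\mathbb R^p\to\mathbb R^p$ is continuous, and $\Phi(u)\in\{\Phi^1(u),\dots,\Phi^q(u)\}$ for all $u$, with continuously differentiable $\Phi^j$. Put
$$\mathcal A(u):=\{j\mid\Phi^j(u)=\Phi(u)\},\qquad A_j:=(\Phi^j)'(\bar u),\qquad N_j:=\ker A_j,$$
and let $\Pi_j$ be the orthogonal projector onto $(\operatorname{im}A_j)^\perp$. By [2, Lemma 4.6.1], the directional derivative $\Phi'(\bar u;\cdot)$ exists, is continuous, and satisfies $\Phi'(\bar u;v)\in\{A_jv\mid j\in\mathcal A(\bar u)\}$.

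Fix a unit vector $\bar v$, and define $\mathcal J:=\{j\in\mathcal A(\bar u)\mid A_j\bar v=0\}$ and
$$K_{\varepsilon,\delta}:=\Big\{u\ \Big|\ 0<\|u-\bar u\|\le\varepsilon,\ \Big\|\frac{u-\bar u}{\|u-\bar u\|}-\bar v\Big\|\le\delta\Big\}.$$
The following assumptions are in force throughout Sects. 2 and 3.

**(A1)** $\Phi'(\bar u;\bar v)=0$.

**(A2)** For each $j\in\mathcal J$ there is a continuous positively homogeneous mapping $B_j:\mathbb R^p\to\mathbb R^{p\times p}$ with $(\Phi^j)'(\bar u+v)=A_j+B_j(v)+O(\|v\|^2)$ as $v\to0$.

**(A3)** For each $j\in\mathcal J$, the matrix $\Lambda_j:=A_j+\Pi_jB_j(\bar v)$ is nonsingular.

Assumption (A2) holds if $(\Phi^j)'$ is strongly semismooth at $\bar u$. It also holds, with $B_j(v)=(\Phi^j)''(\bar u)[v]$, under the assumption of [3] that $\Phi^j$ is twice differentiable near $\bar u$ and $(\Phi^j)''(u)-(\Phi^j)''(\bar u)=O(\|u-\bar u\|)$. Assumption (A3) is 2-regularity in the direction $\bar v$: no nonzero $w\in N_j$ satisfies $B_j(\bar v)w\in\operatorname{im}A_j$.

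By [3, Proposition 1], (A1) implies that for some $\varepsilon_0,\delta_0\in(0,1)$,
$$\mathcal A(u)\subset\mathcal J\qquad\forall u\in K_{\varepsilon_0,\delta_0}. \tag{2}$$
Integrating (A2) along a segment gives, for $j\in\mathcal J$,
$$\Phi^j(\bar u+v)=A_jv+O(\|v\|^2),\qquad 2\Phi^j(\bar u+v)=(\Phi^j)'(\bar u+v)v+A_jv+O(\|v\|^3). \tag{3}$$
Since $A_j\bar v=0$, it follows for $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$ that
$$\|\Phi(u)\|\le c(\varepsilon+\delta)\|u-\bar u\|\qquad\forall u\in K_{\varepsilon,\delta}. \tag{4}$$

For $j\in\mathcal J$, set $P_j:=\mathcal I-\Lambda_j^{-1}A_j$, and let $\lambda:=\max_{j\in\mathcal J}\|\Lambda_j^{-1}\|$. We have $\Lambda_jP_j=\Pi_jB_j(\bar v)$, and the ranges of $A_j$ and $\Pi_j$ are orthogonal. Hence $P_jw$ is the unique vector $w^+$ with
$$w^+\in N_j,\qquad \Pi_jB_j(\bar v)(w^+-w)=0. \tag{5}$$
Thus $P_j$ is a projector onto $N_j$, in general an oblique one.

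The perturbed piecewise Newton method defines $u^{k+1}$ as a solution of
$$\Phi(u^k)+\big((\Phi^{j_k})'(u^k)+\Omega^k\big)(u-u^k)=\omega^k. \tag{6}$$
Given $\eta>0$ and $\kappa\ge0$, call a triple $(j,\Omega,\omega)$ *$(\eta,\kappa)$-admissible at $u$* if $j\in\mathcal A(u)$ and, with $t=\|u-\bar u\|$,
$$\begin{aligned}\|\Omega\|&\le\kappa t, &\|\Pi_j\Omega\|&\le\eta\|\Phi(u)\|+\kappa t^2,\\ \|\omega\|&\le\kappa t^2, &\|\Pi_j\omega\|&\le\eta t\|\Phi(u)\|+\kappa t^3.\end{aligned} \tag{7}$$
An *$(\eta,\kappa)$-sequence* is a finite or infinite sequence generated by (6), with $(j_k,\Omega^k,\omega^k)$ being $(\eta,\kappa)$-admissible at $u^k$ for each $k$. The basic piecewise Newton method has $\Omega^k=0$ and $\omega^k=0$.

In all proofs we translate the variable so that $\bar u=0$.

### 2.2 Key construction

We first replace $\Phi$ near the direction $\bar v$ by a piecewise linear mapping.

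**Lemma 1** *After reducing $\varepsilon_0$ and $\delta_0$ if necessary, there is a continuous positively homogeneous mapping $H:\mathbb R^p\to\mathbb R^p$ with the following properties. For all $w\in\mathbb R^p$ and $s\in\mathbb R$, we have $H(w)\in\{A_jw\mid j\in\mathcal J\}$ and $H(w+s\bar v)=H(w)$. If $\|v-\bar v\|\le\delta_0$, then $H(v)=\Phi'(\bar u;v)$. Finally, for some $c_0>0$ and all $u\in K_{\varepsilon_0,\delta_0}$ and $j\in\mathcal A(u)$,*
$$\|\Phi(u)-H(u-\bar u)\|+\|A_j(u-\bar u)-H(u-\bar u)\|\le c_0\|u-\bar u\|^2. \tag{8}$$

*Proof* For $j\in\mathcal A(0)\setminus\mathcal J$ we have $A_j\bar v\ne\Phi'(0;\bar v)$. By continuity, we may therefore assume that $\Phi'(0;v)\in\{A_jv\mid j\in\mathcal J\}$ whenever $\|v-\bar v\|\le\delta_0$.

For $s>0$ with $s\|w\|\le\delta_0$, the continuous function $s\mapsto\Phi'(0;\bar v+sw)/s$ takes values in the finite set $\{A_jw\mid j\in\mathcal J\}$. It is therefore constant, and we call its value $H(w)$. This mapping is positively homogeneous. It equals $\Phi'(0;\bar v+w)$ for $\|w\|\le\delta_0$, so it is continuous. The function $s\mapsto H(w+s\bar v)$ takes values in the same finite set and is constant too. In particular, $\Phi'(0;v)=H(v-\bar v)=H(v)$ for $\|v-\bar v\|\le\delta_0$.

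Let $u\in K_{\varepsilon_0,\delta_0}$. Put $\psi(s):=\Phi(su)/s$ for $s\in(0,1]$ and $\psi(0):=\Phi'(0;u)=H(u)$. By (2) and (3), the continuous curve $\psi$ lies in the union of the balls with centers $A_ju$, $j\in\mathcal J$, and radius $c\|u\|^2$. The range of $\|\psi(\cdot)-\psi(0)\|$ is thus an interval covered by at most $q$ intervals of length $2c\|u\|^2$. Hence $\|\Phi(u)-H(u)\|\le2qc\|u\|^2$. Together with (3), this gives (8). □

Define the closed cones
$$C_j:=\{w\mid A_jw=H(w)\},\qquad j\in\mathcal J.$$
They cover $\mathbb R^p$. The signs of the linear forms given by the rows of the matrices $A_i-A_j$, $i,j\in\mathcal J$, partition $\mathbb R^p$ into finitely many relatively open convex cones, which we call *cells*. On a cell, two of the mappings $A_j$ agree either everywhere or nowhere. Since cells are connected, each cell is contained in $C_j$ or disjoint from it. Consequently $H$ is linear on the closure of each cell, and is Lipschitz continuous.

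**Lemma 2** *Let $\Psi:\mathbb R^m\to\mathbb R^l$ be linear on each of finitely many polyhedral cones covering $\mathbb R^m$. Then $\operatorname{dist}(z,\Psi^{-1}(0))\le c\|\Psi(z)\|$ for all $z$.*

*Proof* Hoffman's theorem [9] bounds the distance to the solution set of a consistent linear system by a constant times the violation of that system. Apply it, for each of the cones, to the inequalities defining the cone together with the linear equation $\Psi(z)=0$. This system is solved by $0$. □

Let $\mathcal R=(R_j)_{j\in\mathcal J}$, where $R_j$ is a linear projector onto $N_j$. An *$\mathcal R$-trajectory* is a sequence satisfying
$$w^k\in C_{j_k},\qquad w^{k+1}=R_{j_k}w^k \tag{9}$$
for some indices $j_k\in\mathcal J$. Since $\mathcal I-R_j$ vanishes on $\ker A_j$,
$$\|R_jw-w\|\le c\|A_jw\|\qquad\forall w. \tag{10}$$
Thus $\|H(w^{k+1})\|\le c\|H(w^k)\|$ along trajectories. Let $\varrho_n(\mathcal R)$ be the least nonnegative number such that $\|H(w^n)\|\le\varrho_n(\mathcal R)\|H(w^0)\|$ on all trajectories. These numbers are submultiplicative in $n$, so we can define
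$$\varrho(\mathcal R):=\lim_{n\to\infty}\varrho_n(\mathcal R)^{1/n}=\inf_{n\ge1}\varrho_n(\mathcal R)^{1/n}.$$
This is an analogue of the joint spectral radius [13], with switching restricted by the state. Passing to the $l_\infty$-norm does not change $\varrho$, and in that norm each $\varrho_n$ is computable by finitely many linear programs. The inequality $\varrho<1$ therefore has a finite certificate whenever it holds. The family relevant to Newton's method is $\mathcal P:=(P_j)_{j\in\mathcal J}$.

Next, let $\mathcal G$ be the directed graph on $\mathcal J$ in which
$$i\to j\ \text{ is an arc}\iff N_i\cap C_j\not\subset N_j.$$
It depends on first derivatives only. There is no arc $i\to j$ if $N_i\subset N_j$. Hence $\mathcal G$ has no arcs if the null spaces coincide, and it is acyclic if they are totally ordered by inclusion. The latter is automatic for $p\le2$, because every $N_j$ contains $\bar v$.

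Part (b) of the next result is related to the absolute convergence of products of orthogonal projections, see Güntürk and Thao [8]. Like arguments in that area, its proof counts the distinct subspaces visited. Here we need a bound in terms of $H(w^0)$ rather than $w^0$.

**Proposition 1**

*(a) If $\mathcal G$ is acyclic, then $\varrho(\mathcal R)=0$ for every $\mathcal R$.*

*(b) Let $W$ be a subspace containing all $N_j$, $j\in\mathcal J$. If the restrictions of the $R_j$ to $W$ are orthogonal projectors for one inner product on $W$, then $\varrho(\mathcal R)<1$.*

*Proof* Every trajectory can be continued indefinitely, so we consider infinite ones.

(a) If $k\ge1$ and $H(w^k)\ne0$, then $w^k\in(N_{j_{k-1}}\cap C_{j_k})\setminus N_{j_k}$, so $j_{k-1}\to j_k$ is an arc. This cannot happen for all $k=1,\dots,q$. Once $H(w^k)=0$, the trajectory is constant. Hence $\varrho_q(\mathcal R)=0$.

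(b) Let $|\cdot|$ be the given norm on $W$, and assume first that $w^0\in W$. Put $r:=\|H(w^0)\|$ and $I_k:=\{j_0,\dots,j_k\}$. Let $z^k$ be the projection of $w^0$ onto $\bigcap_{j\in I_k}N_j$ in this norm, and let $d_k:=|w^0-z^k|$. The projectors $R_{j_0},\dots,R_{j_k}$ fix $z^k$, so Pythagoras' theorem gives
$$|w^{k+1}-z^k|^2+\sum_{l=0}^k|w^{l+1}-w^l|^2=d_k^2.$$
In particular, $|w^{k+1}-w^0|\le2d_k$. Since $A_{j_{k+1}}w^{k+1}=H(w^{k+1})$ and $H$ is Lipschitz continuous, we get $\|A_{j_{k+1}}w^0\|\le c(r+d_k)$. Also $\|A_jw^0\|\le cd_k$ for $j\in I_k$. There are finitely many index sets, so
$$d_{k+1}\le c\max_{j\in I_{k+1}}\|A_jw^0\|\le c(r+d_k),\qquad d_0\le cr.$$
The number $d_k$ changes only when $I_k$ grows, which happens fewer than $q$ times. Hence $d_k\le cr$ for all $k$.

Since $H(w^l)=A_{j_l}(w^l-w^{l+1})$, we obtain $\sum_{l\ge0}\|H(w^l)\|^2\le cr^2$. The same bound for the tails of the trajectory gives $\|H(w^n)\|^2\le c\|H(w^l)\|^2$ for $l\le n$. Summing over $l$ yields $(n+1)\|H(w^n)\|^2\le cr^2$. An arbitrary trajectory enters $W$ after one step. Therefore $\varrho_n(\mathcal R)\to0$, and $\varrho(\mathcal R)<1$. □

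The main tool is that stability survives errors both in the steps and in the switching rule.

**Proposition 2** *Let $\max\{\varrho(\mathcal R),1/2\}<\theta<1$. There exist $\eta_0>0$ and $c>0$ with the following property. If $s\ge0$, $y^0,\dots,y^m\in\mathbb R^p$, and $j_0,\dots,j_{m-1}\in\mathcal J$ satisfy*
$$\|y^{k+1}-R_{j_k}y^k\|+\|A_{j_k}y^k-H(y^k)\|\le\eta_0\|H(y^k)\|+2^{-k}s\qquad\forall k<m, \tag{11}$$
*then*
$$\|H(y^k)\|+\|y^{k+1}-y^k\|\le c\,\theta^k\big(\|H(y^0)\|+s\big)\qquad\forall k<m. \tag{12}$$

*Proof* Put $r_k:=\|H(y^k)\|$ and $s_k:=2^{-k}s$. The constants below are uniform in $\eta_0\in(0,1]$. By (10), (11), and Lipschitz continuity of $H$,
$$\|y^{k+1}-y^k\|\le c(r_k+s_k),\qquad r_{k+1}+s_{k+1}\le c(r_k+s_k). \tag{13}$$
Fix $n$ with $\varrho_n:=\varrho_n(\mathcal R)<\theta^n$, and let $k+n\le m$. Consider the mapping
$$(w^0,\dots,w^n)\mapsto\big(w^{l+1}-R_{j_{k+l}}w^l,\ A_{j_{k+l}}w^l-H(w^l)\big)_{l=0}^{n-1}.$$
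It is linear on products of closed cells, and its zeros are $\mathcal R$-trajectories. Only finitely many such mappings occur. By (11) and (13), its value at $(y^k,\dots,y^{k+n})$ has norm at most $c(\eta_0r_k+s_k)$. Lemma 2 gives a trajectory with $\|w^l-y^{k+l}\|\le c(\eta_0r_k+s_k)$ for $l=0,\dots,n$. Consequently, with some $c_1$,
$$r_{k+n}\le\varrho_nr_k+c_1(\eta_0r_k+s_k).$$
Choose $\eta_0$ with $\varrho_n+c_1\eta_0\le\theta^n$, and $b\ge1$ with $c_1+2^{-n}b\le\theta^nb$. Then
$$r_{k+n}+bs_{k+n}\le\theta^n(r_k+bs_k).$$
Iterating this inequality, and using (13) for the intermediate indices, proves (12). □

### 2.3 Attraction to critical solutions

The following lemma says that one step of (6) is approximately $P_j/2$. It is a version of the one-step estimates in [4, 7, 10] that retains the projector and the dependence on $\eta$.

**Lemma 3** *For any $\eta>0$ and $\kappa\ge0$ there exist $\varepsilon_1\in(0,\varepsilon_0]$, $\delta_1\in(0,\delta_0]$ and $c>0$ with the following property. Let $u\in K_{\varepsilon_1,\delta_1}$ and $t:=\|u-\bar u\|$, and let $(j,\Omega,\omega)$ be $(\eta,\kappa)$-admissible at $u$. Then $M:=(\Phi^j)'(u)+\Omega$ is nonsingular, $\|M^{-1}\|\le2\lambda/t$, and $u^+:=u+M^{-1}(\omega-\Phi(u))$ satisfies*
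$$\|2(u^+-\bar u)-P_j(u-\bar u)\|\le7\lambda\eta\|H(u-\bar u)\|+ct^2,\qquad\|A_j(u^+-\bar u)\|\le ct^2, \tag{14}$$
$$\|2(u^+-\bar u)-(u-\bar u)\|\le c\big(\|H(u-\bar u)\|+t^2\big). \tag{15}$$

*Proof* By (2), $j\in\mathcal J$, and we omit this index. Put $D:=\mathcal I-\Pi+\Pi/t$, so that $DA=A$ and $\|D\|\le1/t$. By (A2) and (7), $DM=\Lambda+E$, where
$$\|E\|\le\|B(u/t)-B(\bar v)\|+\eta\|\Phi(u)\|/t+ct.$$
By (4) and continuity of $B$, we can choose $\varepsilon_1$ and $\delta_1$ so that $\|E\|\le\min\{1,\eta\}/(2\lambda)$. Then $\|(\Lambda+E)^{-1}\|\le2\lambda$, which proves the claims about $M$.

The second relation in (3) gives
$$M(2u^+-u)=-Au+\Omega u+2\omega+O(t^3).$$
Multiplying by $D$ and using (7), we get $(\Lambda+E)(2u^+-u)=-Au+h$ with $\|h\|\le3\eta\|\Phi(u)\|+ct^2$. Since $Pu-u=-\Lambda^{-1}Au$,
$$(\Lambda+E)(2u^+-Pu)=h+E\Lambda^{-1}Au.$$
Hence $\|2u^+-Pu\|\le6\lambda\eta\|\Phi(u)\|+\lambda\eta\|Au\|+ct^2$. Now (8) gives the first estimate in (14), and then (15).

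In particular, $u^+=O(t)$. Substituting $M=A+O(t)$ into $M(2u^+-u)=-Au+O(t^2)$ yields $Au^+=O(t^2)$. □

**Theorem 1** *Let (A1)–(A3) hold, and consider either of the following cases.*

*(a) $\max\{\varrho(\mathcal P),1/2\}<\theta<1$, and $\eta>0$ is small enough, depending only on $\Phi$, $\bar u$, $\bar v$ and $\theta$.*

*(b) $\mathcal G$ is acyclic, $\theta=1/2$, and $\eta>0$ is arbitrary.*

*Then for any $\kappa\ge0$, $\hat\varepsilon>0$ and $\hat\delta>0$ there exist $\varepsilon,\delta,c>0$ with the following properties. For every $u^0\in K_{\varepsilon,\delta}$ and every successive choice of $(\eta,\kappa)$-admissible triples, (6) uniquely defines a sequence $\{u^k\}\subset K_{\hat\varepsilon,\hat\delta}$, and $\{\|u^k-\bar u\|\}$ is decreasing. With $\gamma_0:=\|\Phi(u^0)\|/\|u^0-\bar u\|+\|u^0-\bar u\|$,*
$$\frac{\|\Phi(u^k)\|}{\|u^k-\bar u\|}\le c\,\theta^k\gamma_0\qquad\forall k, \tag{16}$$
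*and there is $y^*\ne0$ with $\Phi'(\bar u;y^*)=0$ such that*
$$\|2^k(u^k-\bar u)-y^*\|\le c\,\theta^k\gamma_0\|u^0-\bar u\|\qquad\forall k. \tag{17}$$
*In particular, $u^k\to\bar u$ and $\|u^{k+1}-\bar u\|/\|u^k-\bar u\|\to1/2$. In case (b), moreover, $\|\Phi(u^k)\|\le c\|u^k-\bar u\|^2$ for all $k\ge q$, and for all $k\ge1$ if $\mathcal G$ has no arcs.*

*Proof* In case (a), let $\eta\le\eta_0/(7\lambda)$, where $\eta_0$ is given by Proposition 2 for $\mathcal P$ and $\theta$. In both cases we may assume that $\hat\varepsilon\le\varepsilon_1$ and $\hat\delta\le\delta_1$, with $\varepsilon_1,\delta_1$ from Lemma 3. Let $\varepsilon\le\hat\varepsilon$ and $\delta\le\hat\delta/2$, and put $t_0:=\|u^0\|$ and $y^k:=2^ku^k$. We show by induction that, for small $\varepsilon$ and $\delta$,
$$\|y^k-y^0\|\le\hat\delta t_0/4. \tag{18}$$
Since $\hat\delta<1$, this implies $3t_0/4\le\|y^k\|\le5t_0/4$. It also implies that the directions of $y^k$ and $y^0$ differ by at most $\hat\delta/2$. Thus (18) gives $u^k\in K_{\hat\varepsilon,\hat\delta}$ and the claimed monotonicity.

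Suppose that (18) holds for $k\le m$. Then $u^{m+1}$ is uniquely defined by Lemma 3. Put $r_k:=\|H(y^k)\|$. Multiplying (8) and (14) by $2^k$, we obtain for $k\le m$
$$\|y^{k+1}-P_{j_k}y^k\|+\|A_{j_k}y^k-H(y^k)\|\le7\lambda\eta r_k+s_k,\qquad\|A_{j_k}y^{k+1}\|\le s_k, \tag{19}$$
where $s_k:=2^{-k}s$, and $s$ is a sufficiently large fixed multiple of $t_0^2$. We claim that
$$r_k+\|y^{k+1}-y^k\|\le c\,\theta^k(r_0+s)\qquad\forall k\le m. \tag{20}$$
In case (a), this is Proposition 2.

In case (b), the inequalities (13) still follow from (19), with a constant depending on $\eta$. Suppose that $k<m$ and that $j_k\to j_{k+1}$ is not an arc. Then $H$ vanishes on $N_{j_k}\cap C_{j_{k+1}}$, which is the zero set of
$$w\mapsto\big(A_{j_k}w,\ A_{j_{k+1}}w-H(w)\big).$$
By (8) and (19), the value of this mapping at $y^{k+1}$ is $O(s_k)$. Lemma 2 and Lipschitz continuity of $H$ give $r_{k+1}\le cs_k$. Since $\mathcal G$ is acyclic, any $q$ consecutive transitions include one that is not an arc. By (13), we therefore have $r_k\le cs_k$ for $q\le k\le m$, and for $1\le k\le m$ if there are no arcs. Using (13) for the first $q$ indices, we get (20) with $\theta=1/2$.

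By (4) and (8), $r_0+s\le c\gamma_0t_0\le c(\varepsilon+\delta)t_0$. Summing (20) gives
$$\|y^{m+1}-y^0\|\le c(\varepsilon+\delta)t_0,$$
with $c$ independent of $m$. For small $\varepsilon$ and $\delta$, this completes the induction.

Now (20) holds for all $k$. Hence $y^k$ converges to some $y^*$, estimate (17) holds, and $H(y^*)=0$. By (18) and Lemma 1, $y^*\ne0$ and $\Phi'(0;y^*)=0$. Finally, (8) gives $\|\Phi(u^k)\|\le2^{-k}r_k+c_0\|u^k\|^2$. This yields (16) and, when $r_k\le cs_k$, the last assertion. □

**Remark 1** Suppose that $N_j=\mathcal N$ for all $j\in\mathcal J$. Then $\mathcal G$ has no arcs. On $K_{\varepsilon_0,\delta_0}$, each of $\|\Phi(u)\|$ and $\operatorname{dist}(u-\bar u,\mathcal N)$ is bounded by a multiple of the other plus $O(\|u-\bar u\|^2)$. The perturbation conditions [3, (18)–(20)] therefore amount to (7) with some $\eta$ and $\kappa$. Here we read the projector in those conditions as $\Pi_j$, as in [10], to which the proof in [3] refers. Case (b) gives $\operatorname{dist}(u^k-\bar u,\mathcal N)=O(\|u^k-\bar u\|^2)$ for $k\ge1$, and so recovers all assertions of [3, Theorem 1].

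We now turn to specific methods. With $J=(\Phi^j)'(u)$ and $j\in\mathcal A(u)$, the piecewise Levenberg–Marquardt step $v$ solves
$$J^\top\Phi(u)+(J^\top J+\|\Phi(u)\|^\tau\mathcal I)v=0.$$
The piecewise LP-Newton step comes from minimizing $\gamma$ over $(v,\gamma)$ subject to $\|\Phi(u)+Jv\|\le\gamma\|\Phi(u)\|^2$ and $\|v\|\le\gamma\|\Phi(u)\|$, in any fixed norm.

**Corollary 1** *Let (A1)–(A3) hold. If $\varrho(\mathcal P)<1$, the convergence assertions of Theorem 1(a) hold for the piecewise Newton method and for the piecewise Levenberg–Marquardt method with $\tau\ge2$. If $\mathcal G$ is acyclic, those of Theorem 1(b) hold for both methods and for the piecewise LP-Newton method.*

*Proof* Let $u\in K_{\hat\varepsilon,\hat\delta}$ with small $\hat\varepsilon$ and $\hat\delta$, and put $t=\|u\|$. By Lemma 3 with zero perturbations, $\|J^{-1}\|\le2\lambda/t$, and the Newton step $v_N$ satisfies $0<\|v_N\|\le t$. In particular, $\Phi(u)\neq0$. Any step $v$ solves (6) with $\Omega=0$ and $\omega=\Phi(u)+Jv$.

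For the Levenberg–Marquardt step, $\|v\|\le\|v_N\|$ and $\omega=-\|\Phi(u)\|^\tau J^{-\top}v$. By (4),
$$\|\omega\|\le2\lambda\|\Phi(u)\|^2\le c(\hat\varepsilon+\hat\delta)\,t\,\|\Phi(u)\|.$$
So for any given $\eta>0$, the step is $(\eta,1)$-admissible once $\hat\varepsilon$ and $\hat\delta$ are small.

For the LP-Newton step, comparison with $v_N$ gives $\gamma\le\|v_N\|/\|\Phi(u)\|$. Hence $\|\omega\|\le ct\|\Phi(u)\|$, which is admissible for some $\eta$ and $\kappa$. Theorem 1 applies in each case. □

**Example 1** Let $p=3$, $\beta\in(-1,1)$, and
$$\Phi(u)=\big(u_1^2,\ \ |u_2|+|u_3|,\ \ u_1(|u_2|+\beta|u_3|)\big).$$
The only solution is $\bar u=0$. The four selections replace $|u_2|$ and $|u_3|$ by $s_2u_2$ and $s_3u_3$, where $s_2,s_3\in\{-1,1\}$. Only $\bar v=\pm e^1$ satisfy (A1). For both directions, $\mathcal J$ contains all four selections, whose null spaces are the two planes $v_2=\pm v_3$. Thus [3, Theorem 1] does not apply in any direction.

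For $\bar v=e^1$ we have $\Lambda_sw=(2w_1,\ s_2w_2+s_3w_3,\ s_2w_2+\beta s_3w_3)$, so (A3) holds. If $u_1\ne0$, the Newton iterate for an active selection is
$$u_1^+=\frac{u_1}2,\qquad s_2u_2^+=-s_3u_3^+=\frac{|u_2|+\beta|u_3|}{2(1-\beta)},$$
which is exactly $P_su/2$. After the first step, $|u_2|=|u_3|$. Each further step multiplies this number by $\mu/2$, where $\mu:=(1+\beta)/(1-\beta)$. Hence $\varrho(\mathcal P)=\mu$. Start with $u_1\neq0$ and $|u_2|+\beta|u_3|\ne0$.

- If $\beta<0$, Theorem 1(a) applies, although the method alternates between the two null spaces forever.
- If $0<\beta<1/3$, the iterates converge with ratio $\mu/2>1/2$, and their directions move away from $\bar v$.
- If $\beta>1/3$, then $\|u^k\|\to\infty$.

So for $p\ge3$, assumptions (A1)–(A3) alone do not even give convergence from a set of positive measure. For $p>3$, append the equations $u_i=0$, $i>3$.

### 2.4 Necessity of the conditions

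The cones $C_j$ may overestimate where a selection is active, for instance if some selection is redundant. For the converse statements we exclude this by the following assumption. It holds in Example 1, and it follows from a linear independence condition for complementarity problems (Sect. 4).

**(A4)** The matrices $A_j$, $j\in\mathcal J$, are pairwise distinct, and each $C_j$ is the closure of its interior.

**Theorem 2** *Let (A1)–(A4) hold.*

*(a) Let $\eta>0$ and $\theta\in(0,1)$. Suppose that for every $\kappa\ge0$ there are $\varepsilon,\delta,c>0$ such that (16) holds along every $(\eta,\kappa)$-sequence starting in $K_{\varepsilon,\delta}$. Then $\varrho(\mathcal P)\le\theta$.*

*(b) Suppose that $\mathcal G$ has a cycle. Then there are $\eta,\kappa,\hat\delta>0$ and a mapping $\omega(\cdot)$, with $(j,0,\omega(u))$ being $(\eta,\kappa)$-admissible at every $u$ for all $j\in\mathcal A(u)$, such that the following holds. Every set $K_{\varepsilon,\delta}$ contains a starting point from which the iterates of (6), with $\Omega^k=0$ and $\omega^k=\omega(u^k)$, leave $K_{1,\hat\delta}$.*

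*Proof* We first realize prescribed sequences of directions by perturbed Newton iterates. For every open cell $\Gamma$, fix $d_\Gamma\in\Gamma$ such that $|\langle a,d_\Gamma\rangle|\ge2c_0$ for every nonzero row $a$ of the matrices $A_i-A_j$, $i,j\in\mathcal J$. Take $\varepsilon_1,\delta_1$ from Lemma 3 for $\eta=1$ and $\kappa=0$, and put $\delta_2:=\delta_1/8$. Suppose that
$$\|w^k\|\le\delta_2,\quad w^k\in C_{j_k}\quad(k\le n),\qquad w^{k+1}\in N_{j_k}\quad(k<n). \tag{21}$$
The union of the open cells is dense. By (A4), the point $\bar v+w^k\in C_{j_k}$ therefore lies in the closure of an open cell $\Gamma_k\subset C_{j_k}$. For $t>0$ define
$$t_k:=2^{-k}t,\qquad v^k:=\bar v+w^k+t_kd_{\Gamma_k}\in\Gamma_k,\qquad u^k:=t_kv^k.$$
For $t$ below a threshold independent of the data in (21), we have $u^k\in K_{\varepsilon_1,\delta_1}$ and $3t_k/4\le\|u^k\|\le5t_k/4$.

If $i\in\mathcal J$ and $i\ne j_k$, then $A_i-A_{j_k}$ has a nonzero row, which has constant sign on $\Gamma_k$. Hence
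$$\|A_iu^k-H(u^k)\|=\|(A_i-A_{j_k})u^k\|\ge2c_0t_k^2>c_0\|u^k\|^2.$$
By (2) and (8), $\mathcal A(u^k)=\{j_k\}$.

Put $J_k:=(\Phi^{j_k})'(u^k)$ and $\omega^k:=\Phi(u^k)+J_k(u^{k+1}-u^k)$. The matrix $J_k$ is nonsingular, so $u^{k+1}$ is the unique solution of (6) with this $\omega^k$ and $\Omega^k=0$. By (3),
$$2\omega^k=2A_{j_k}u^{k+1}+(J_k-A_{j_k})(2u^{k+1}-u^k)+O(t_k^3).$$
Here $A_{j_k}u^{k+1}=O(t_k^2)$ by (21), and $2u^{k+1}-u^k=t_k(w^{k+1}-w^k)+O(t_k^2)$. Using (A2) and (8), we obtain
$$\begin{gathered}\omega^k=O(t_k^2),\qquad 2\Pi_{j_k}\omega^k=t_k^2\,\Pi_{j_k}B_{j_k}(v^k)(w^{k+1}-w^k)+O(t_k^3),\\ \Phi(u^k)=t_kH(w^k)+O(t_k^2).\end{gathered} \tag{22}$$
The constants are independent of $n$, $t$, and the data in (21).

(a) Let $z^0,\dots,z^n$ be a $\mathcal P$-trajectory. Apply the construction to $w^k=sz^k$ with small $s>0$. By (5) and the definition of $P_j$,
$$\|\Pi_{j_k}B_{j_k}(v^k)(w^{k+1}-w^k)\|\le\lambda\|B_{j_k}(v^k)-B_{j_k}(\bar v)\|\,\|H(w^k)\|.$$
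The first norm on the right tends to zero as $s,t\to0$. By (22), for small $s$ and $t$ the points $u^k$ form an $(\eta,\kappa)$-sequence, with $\kappa$ independent of $n$ and of the trajectory. Take $\varepsilon,\delta,c$ for this $\kappa$. Then $u^0\in K_{\varepsilon,\delta}$ for small $s$ and $t$. Letting $t\to0$ in (16) gives
$$\frac{s\|H(z^n)\|}{\|\bar v+sz^n\|}\le c\,\theta^n\frac{s\|H(z^0)\|}{\|\bar v+sz^0\|}.$$
Dividing by $s$ and letting $s\to0$, we get $\varrho_n(\mathcal P)\le c\theta^n$. Hence $\varrho(\mathcal P)\le\theta$.

(b) Going around the cycle gives periodic sequences of indices $j_k$ and of unit vectors $z^k\in(N_{j_{k-1}}\cap C_{j_k})\setminus N_{j_k}$. Put $\mu:=\min_k\|H(z^k)\|>0$ and $w^k:=2^{k-n}\delta_2z^k$ for $k=0,\dots,n$. Then (21) holds, and
$$\|w^{k+1}-w^k\|\le3\|w^k\|\le3\|H(w^k)\|/\mu.$$
By (22), the points $u^k$ form an $(\eta,\kappa)$-sequence, with $\eta$ and $\kappa$ independent of $n$ and $t$.

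For small $t$ we have $\|H(u^n/\|u^n\|)\|\ge\delta_2\mu/3$. Since $H$ is continuous and $H(\bar v)=0$, there is $\hat\delta>0$, independent of $n$ and $t$, with $u^n\notin K_{1,\hat\delta}$. On the other hand, $u^0$ belongs to any given $K_{\varepsilon,\delta}$ if $n$ is large and $t$ is small.

For $n=1,2,\dots$, choose $t=t(n)\to0$ so fast that the resulting finite sequences are disjoint. Define $\omega(u^k):=\omega^k$ at their nonterminal points, and $\omega:=0$ elsewhere. □

Part (a) concerns the uniform estimate (16) over a class of perturbations. It does not say that $\varrho(\mathcal P)<1$ is necessary for mere convergence of the unperturbed method, and Example 1 with $0<\beta<1/3$ shows that it is not.

## 3 Piecewise Newton method with corrections

By Proposition 1(b), instability can arise only because the projectors $P_j$ are oblique. A Levenberg–Marquardt step with a sufficiently large regularization parameter acts as an orthogonal projector. This suggests the following method, which uses only values of $\Phi$ and Jacobians of active selections.

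**Algorithm 1** Choose $u^0\in\mathbb R^p$ and $\nu\in(1,2)$, and set $k=0$.

1. If $\Phi(u^k)=0$, stop.
2. Choose $j\in\mathcal A(u^k)$ and solve $\Phi(u^k)+(\Phi^j)'(u^k)v=0$. Set $z=u^k+v$ and $\sigma=\|v\|$.
3. While $\|\Phi(z)\|>\sigma^\nu$, make a *correction*: choose $j\in\mathcal A(z)$, put $J=(\Phi^j)'(z)$, and replace $z$ by $z-(J^\top J+\sigma\mathcal I)^{-1}J^\top\Phi(z)$.
4. Set $u^{k+1}=z$, increase $k$ by 1, and return to Step 1.

**Theorem 3** *Let (A1)–(A3) hold, and let $\nu\in(1,2)$. For any $\hat\varepsilon,\hat\delta>0$ there exist $\varepsilon,\delta,c>0$ with the following properties. For every $u^0\in K_{\varepsilon,\delta}$, Algorithm 1 generates an infinite sequence $\{u^k\}\subset K_{\hat\varepsilon,\hat\delta}$, and $\{\|u^k-\bar u\|\}$ is decreasing. There is $y^*\ne0$ with $\Phi'(\bar u;y^*)=0$ such that for all $k\ge1$,*
$$\|2^k(u^k-\bar u)-y^*\|\le c\,2^{-(\nu-1)k}\|u^0-\bar u\|^\nu,\qquad\|\Phi(u^k)\|\le c\|u^k-\bar u\|^\nu.$$
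*In particular, $u^k\to\bar u$ with ratio $1/2$. The number of corrections is at most $c\log(1/\|u^0-\bar u\|)$ in iteration $0$, and at most $c$ in every later iteration.*

*Proof* Let $Q_j$ be the Euclidean orthogonal projector onto $N_j$. By Proposition 1(b), Proposition 2 applies to $(Q_j)_{j\in\mathcal J}$ with some $\theta<1$ and $\eta_0>0$.

*One correction.* Let $t$ be small, $z\in K_{\varepsilon_0,\delta_0}$, $\|z\|\le t$, and $t/4\le\sigma\le t$. We show that the corrected point $z^+$ satisfies
$$\|z^+-Q_jz\|\le ct^2. \tag{23}$$
Since $J=A_j+O(t)$, each singular value of $J$ is either $O(t)$ or bounded below by a positive constant. For $S:=(J^\top J+\sigma\mathcal I)^{-1}$, this gives $\|SJ^\top\|\le c$. Also $\|\sigma S\|\le1$.

The vector $d:=Q_jz-z$ lies in $\operatorname{im}A_j^\top$, so $d=J^\top h+O(t^2)$ for some $h=O(t)$. Moreover, $\Phi(z)+Jd=A_jQ_jz+O(t^2)=O(t^2)$. Therefore
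$$z^+-Q_jz=-S\big(J^\top(\Phi(z)+Jd)+\sigma d\big)=-SJ^\top\big(\Phi(z)+Jd+\sigma h\big)+O(t^2)=O(t^2).$$

*One iteration.* Let $u\in K_{\varepsilon',\delta'}$, where $\varepsilon'$ and $\delta'\le\delta_0/2$ are small. Put $t:=\|u\|$ and $r:=\|H(u)\|+t^2$, so that $r\le c(\varepsilon'+\delta')t$. By Lemma 3, Step 2 produces a unique point $z^0$, and
$$\|z^0-u/2\|+\|H(z^0)\|\le cr.$$
Hence $t/4\le\sigma\le t$, which also shows that $\Phi(u)\ne0$. Furthermore, $z^0$ lies in the ball $X:=\{z\mid\|z-u/2\|\le\delta_0t/8\}\subset K_{\varepsilon_0,\delta_0}$.

Suppose that corrections have been made at $z^0,\dots,z^{m-1}\in X$, producing $z^m$. Since $\nu<2$ and $t$ is small, (8) gives
$$\|H(z^l)\|\ge\sigma^\nu-c_0t^2\ge\sigma^\nu/2\qquad\forall l<m.$$
By (8) and (23), the left-hand side of (11) for this sequence is at most $ct^2\le\eta_0\sigma^\nu/2$. So (11) holds with $s=0$. Proposition 2 yields
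$$\|z^m-u/2\|\le cr,\qquad \sigma^\nu/2\le\|H(z^{m-1})\|\le c\,\theta^{m-1}r.$$
The first estimate shows that $z^m\in X$, so the argument can be repeated. The second shows that the loop terminates. Its output $u^+$ and the number $m$ of corrections satisfy
$$\|2u^+-u\|\le cr,\qquad\|\Phi(u^+)\|+\|H(u^+)\|\le ct^\nu,\qquad m\le c\big(1+\log(1+r/t^\nu)\big). \tag{24}$$

*The whole sequence.* We may assume that $\hat\varepsilon\le\varepsilon'$ and $\hat\delta\le\delta'$. Let $\varepsilon\le\hat\varepsilon$ and $\delta\le\hat\delta/2$, and put $t_k:=\|u^k\|$ and $y^k:=2^ku^k$. As long as (18) holds, the iterates stay in $K_{\hat\varepsilon,\hat\delta}$, and $t_k$ is comparable to $2^{-k}t_0$. The quantity $r$ is then at most $c(\varepsilon+\delta)t_0$ in iteration $0$. By (24), it is at most $ct_k^\nu$ in iteration $k\ge1$. Thus
$$\|y^1-y^0\|\le c(\varepsilon+\delta)t_0,\qquad\|y^{k+1}-y^k\|\le c\,2^{-(\nu-1)k}t_0^\nu\quad(k\ge1).$$
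The sum of these bounds is at most $c(\varepsilon+\delta+\varepsilon^{\nu-1})t_0$. For small $\varepsilon$ and $\delta$, (18) therefore holds for all $k$ by induction.

The same bounds give convergence of $y^k$, at the stated rate, to some $y^*\neq0$. By (24), $H(y^*)=0$, so $\Phi'(0;y^*)=0$ by Lemma 1. The residual estimate and the bounds on the number of corrections also follow from (24). □

In particular, Theorem 3 applies to Example 1 for every $\beta\in(-1,1)$.

## 4 Applications to complementarity problems

Let $\bar x$ solve the nonlinear complementarity problem
$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0,$$
which is (1) with $\Phi(x)=\min\{x,F(x)\}$. Assume that $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, is twice differentiable near $\bar x$, and satisfies $F''(x)-F''(\bar x)=O(\|x-\bar x\|)$. Then (A2) holds. Index the selections by sets $S\subset\{1,\dots,n\}$, with $\Phi^S_i(x)=F_i(x)$ for $i\in S$ and $\Phi_i^S(x)=x_i$ otherwise. Put $M:=F'(\bar x)$ and $B:=F''(\bar x)[\bar v]$.

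Let $I_>$, $I_=$ and $I_<$ be the sets of indices for which $\bar x_i$ is greater than, equal to, and less than $F_i(\bar x)$. Assumption (A1) reads
$$(M\bar v)_{I_>}=0,\qquad\bar v_{I_<}=0,\qquad\min\{\bar v_{I_=},(M\bar v)_{I_=}\}=0.$$
Define $I_+:=I_>\cup\{i\in I_=\mid\bar v_i>0\}$ and $I_0:=\{i\in I_=\mid\bar v_i=(M\bar v)_i=0\}$. Then $\mathcal J=\{S\mid I_+\subset S\subset I_+\cup I_0\}$, and for $S\in\mathcal J$,
$$N_S=\{w\mid w_i=0\ \forall i\notin S,\ \ M_{SS}w_S=0\},$$
$$C_S=\{w\mid(Mw)_i\le w_i\ \forall i\in I_0\cap S,\ \ w_i\le(Mw)_i\ \forall i\in I_0\setminus S\}.$$
In particular, (A4) holds if the vectors $e^i-F_i'(\bar x)$, $i\in I_0$, are linearly independent.

The matrices $M$ and $B$ are symmetric when $F$ is a gradient, that is, for optimality conditions of bound-constrained problems. In this case a single definiteness condition replaces both 2-regularity and the common null space.

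**Proposition 3** *Let (A1) hold, let $M$ and $B$ be symmetric, and let $B$ be positive or negative definite on $W:=\sum_{S\in\mathcal J}N_S$. Then (A3) holds and $\varrho(\mathcal P)<1$. Consequently, the piecewise Newton method and the piecewise Levenberg–Marquardt method with $\tau\ge2$ converge to $\bar x$ with ratio $1/2$ from some $K_{\varepsilon,\delta}$.*

*Proof* The vector $B_S(\bar v)w$ has components $(Bw)_i$ for $i\in S$, and zero otherwise. It belongs to $\operatorname{im}A_S$ if and only if $(Bw)_S\in\operatorname{im}M_{SS}=(\ker M_{SS})^\perp$. This means that $\langle Bw,\xi\rangle=0$ for all $\xi\in N_S$.

Definiteness on $N_S$ thus gives (A3). By (5), the restriction of $P_S$ to $W$ is the orthogonal projector onto $N_S$ for the inner product $\pm\langle B\cdot,\cdot\rangle$, which does not depend on $S$. Apply Proposition 1(b) and Corollary 1. □

**Example 2** Let $n\ge3$, $\bar x=e^n$, and
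$$F_i(x)=x_1+\dots+x_{n-1}+(x_n-1)x_i\quad(i<n),\qquad F_n(x)=(x_n-1)^2.$$
Only $\bar v=\pm e^n$ satisfy (A1). For both directions, $I_0=\{1,\dots,n-1\}$, and
$$N_S=\{w\mid w_i=0\ \forall i\notin S,\ \ w_1+\dots+w_{n-1}=0\}.$$
These subspaces differ, so [3, Theorem 1] does not apply in any direction. For $\bar v=e^n$, however, $M$ is symmetric and $B=\operatorname{diag}(1,\dots,1,2)$. Proposition 3 therefore applies for every $n$.

If $n=3$, the null spaces are nested. Then Theorem 1(b) applies, and the LP-Newton method is covered as well. If $n\ge4$, the vectors $e^2-e^1$, $e^3-e^2$ and $e^1-e^3$ exhibit the cycle
$$\{1,2,n\}\to\{2,3,n\}\to\{1,3,n\}\to\{1,2,n\}.$$
Since (A4) holds, Theorem 2(b) shows that the restriction on $\eta$ in Theorem 1(a) is then indispensable.

The last example shows that in Proposition 3, definiteness on each $N_S$ separately is not enough.

**Example 3** Let $n=3$, $\beta>2$, $\bar x=\bar v=e^3$, and, with $s=x_3-1$,
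$$F(x)=\big(x_2+s(x_1+\beta x_2),\ \ x_1+s(\beta x_1+x_2),\ \ s^2\big).$$
Assumption (A1) holds, and $M$ and $B$ are symmetric. The null spaces are $\operatorname{span}\{e^3\}$, $\operatorname{span}\{e^1,e^3\}$ and $\operatorname{span}\{e^2,e^3\}$. The matrix $B$ is positive definite on each of them, so (A3) holds.

Near $(-r,0,1+s)$, with $r>0$ and $0<s<1$, the only active selection is $S=\{2,3\}$. The Newton iterate there is
$$x^+=\big(0,\ (\beta x_1+x_2)/2,\ 1+(x_3-1)/2\big),$$
and its second component is negative. By symmetry in $x_1$ and $x_2$, the subsequent iterates alternate between $S=\{1,3\}$ and $S=\{2,3\}$, and each step multiplies the size of the negative component by $\beta/2>1$. Thus every $K_{\varepsilon,\delta}$ contains an open set of starting points from which the piecewise Newton method diverges. By Theorem 3, Algorithm 1 converges to $\bar x$ from all of $K_{\varepsilon,\delta}$ when $\varepsilon$ and $\delta$ are small.
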